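# Admissibility in Every Dimension of Single Least Squares Rows in Semiparametric Linear Models with Rational Design

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the $p$-variate linear model $X=ZB+U$ with i.i.d. errors of unknown density, under squared Euclidean loss. If $Z$ and $a$ have rational entries, the least squares estimate of the row $a^\top B$ is admissible for every dimension $p$ and every sample size. This covers the difference of the means in the two-sample shift model and the mean in the symmetric location model. The result persists when the standardized errors are known to be symmetric and close to normal, in distribution and in finitely many moments, although under exact normality it is false for $p\ge3$ and large samples. It cannot be extended to two rows. In the balanced two-sample model with symmetric errors, and in the balanced $2\times2$ main effects model without symmetry, two rows are jointly inadmissible in sufficiently large samples exactly when $p\ge2$.

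**AMS subject classifications.** Primary 62C15; Secondary 62G05, 62H12, 62J07.

**Key words and phrases.** Multivariate linear model, two-sample model, admissibility, Stein effect, discrete normal distribution.

# 1 Introduction

Let the $n\times p$ matrix of observations be

$$(1.1)\quad X=ZB+U,$$

where the $n\times k$ design $Z$ is known and has rank $k$. The rows of $U$ are i.i.d. with an unknown distribution $G$ of mean zero and finite covariance matrix. For $0\ne a\in\mathbb R^k$ the $p$-dimensional parameter $\vartheta=a^\top B$ has the least squares estimate

$$(1.2)\quad \hat\vartheta=w^\top X,\qquad w=Z(Z^\top Z)^{-1}a .$$

The risk of an estimate $\tilde\vartheta$ is $E|\tilde\vartheta-\vartheta|^2$. We call $\hat\vartheta$ admissible for a class $\mathcal G$ of error distributions if no estimate has a risk that is at most that of $\hat\vartheta$ for all $B$ and all $G\in\mathcal G$, and smaller somewhere.

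Bunke (2002) derived Bayes estimates in (1.1) under a Dirichlet prior for the errors. In the location and two-sample models he obtained the sample means as their selfinformative limits; see also Bunke and Johannes (2005). He also pointed to estimates in which the prior is adapted to the data. This raises the question whether such adaptation, or any other device, can improve uniformly on the standard estimates when $G$ is unknown.

The parametric theory suggests that it can as soon as $p\ge3$. This holds under normality (Stein (1956), James and Stein (1961)) and for very general known error laws (Brown (1966)). For normal errors and sufficiently many degrees of freedom it holds under our loss even if the covariance matrix is completely unknown (Berger et al. (1977), Gleser (1986)). Extensions to spherical laws and to nonnormal laws in high dimension are given by Cellier, Fourdrinier and Robert (1989) and Fathi et al. (2022).

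In the other direction, stepwise Bayes arguments prove admissibility in fully nonparametric one-sample problems by a reduction to finite sample spaces (Meeden, Ghosh and Vardeman (1985), Cohen and Kuo (1985)), where there is no Stein effect (Gutmann (1982)). That reduction fails for a shift or a centre of symmetry. If the errors have a known finite support, such a parameter is exactly determined by the data with positive probability, so least squares is already inadmissible in these submodels.

We show that the answer depends on the number of rows estimated. For a single row, a rational design and an unknown error density, no uniform improvement exists in any dimension (section 2). Sections 3 and 4 apply this to the location and two-sample models. Section 4 also constructs, in two balanced designs and for large $n$, a uniform improvement for two rows whenever $p\ge2$. The proofs are in the appendix.

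# 2 Error Distributions and Admissibility

Only a small class of distributions is needed. Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I)$ in any dimension, and let $\delta_u$ be the unit mass at $u$. For a finite list of real numbers $t_j$ put

$$(2.1)\quad \nu=\sum_j\nu_{t_j},\qquad \nu_t=\sum_{l\in\mathbb Z}(\delta_{l+t}+\delta_{l-t}).$$

Let the real variable $K$ have distribution proportional to $\varphi_\sigma\,d\nu$, and let $\eta\sim N(0,I_p)$ be independent of $K$. We write $\mathcal G(\sigma_0)$ for the class of all distributions of

$$(2.2)\quad Kv+\eta\qquad(v\in\mathbb R^p,\ \sigma\ge\sigma_0,\ \nu\text{ as in (2.1)}).$$

They have smooth, positive, centrally symmetric densities with Gaussian tails. The choice $v=0$ gives $N(0,I_p)$.

We assume that

- (R) the vector $w$ in (1.2) is a multiple of a vector with integer entries.

This holds whenever $Z$ and $a$ have rational entries.

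**Theorem 2.1** *Assume (R), and let $n$, $p$ and $\sigma_0>0$ be arbitrary. If*

$$(2.3)\quad E|\tilde\vartheta-\vartheta|^2\le E|\hat\vartheta-\vartheta|^2\quad\text{for all }B\text{ and all }G\in\mathcal G(\sigma_0),$$

*then $\tilde\vartheta=\hat\vartheta$ Lebesgue almost everywhere. Hence $\hat\vartheta$ is admissible for every class of absolutely continuous error distributions that contains some $\mathcal G(\sigma_0)$.*

Remark 1: By Poisson summation, each moment of $K/\sigma$ tends to the standard normal moment as $\sigma\to\infty$, uniformly in $\nu$. After standardization to covariance $I$, the members of $\mathcal G(\sigma_0)$ therefore tend to $N(0,I)$ as $\sigma_0\to\infty$, weakly and in each moment, uniformly over the class. So the theorem applies to the symmetric densities whose standardized versions lie in any neighbourhood of $N(0,I)$ defined by the weak topology and finitely many moments. Heavy tails and skewness play no part.

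Remark 2: For the class of all densities, or of all symmetric densities, a linear change of coordinates extends the result to every fixed positive definite quadratic loss. If the class also contains singular distributions, the theorem shows that an estimate which is nowhere worse than $\hat\vartheta$ gains nothing at any $G$ with a density. It makes no assertion about gains at singular $G$.

The proof has two parts. First, a prior in the manner of Blyth (1951) moves the parameter along the long axis $v$ of the error distribution, with $v$ itself slightly random. It shows that the correction $\tilde\vartheta-\hat\vartheta$ has almost vanishing averages over coarse lattices of samples. Second, we invert this averaging operation, using the positive weight of the origin of the lattice. It follows that the correction has mean zero under every shift of the standard normal errors along $w$, which leaves no room for a gain.

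# 3 The Location Model

For $k=1$, $Z=\mathbb 1_n$ and $a=1$ we have $w=n^{-1}\mathbb 1_n$, so (R) holds. The semiparametric case of interest is that of errors symmetric about zero, whose univariate Bayes theory is discussed by Diaconis and Freedman (1986). Theorem 2.1 gives:

**Theorem 3.1** *For all $n$ and $p$, the sample mean is an admissible estimate of the centre of an unknown centrally symmetric density on $\mathbb R^p$ with finite covariance matrix.*

The distribution-free improvements known under spherical symmetry thus have no analogue under central symmetry for this loss.

# 4 The Two-Sample Model

Let two samples of sizes $n_1,n_2\ge1$ have means $b_1,b_2\in\mathbb R^p$ and a common error distribution. The design consists of zeros and ones, so theorem 2.1 applies to the sample means $\bar x_1,\bar x_2$.

**Theorem 4.1** *For all $n_1,n_2$ and $p$, the estimate $\bar x_1-\bar x_2$ of the shift $b_1-b_2$ is admissible, both for the class of all error densities and for the class of symmetric ones. The same is true of $\bar x_1$ as an estimate of $b_1$ and of $\bar x_2$ as an estimate of $b_2$.*

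We now estimate two rows $b_1,b_2$ jointly, adding their losses, in two models:

- (I) the two-sample model with $n_1=n_2$ and $G$ symmetric about zero;
- (II) the model $X_i=b_0+z_{i1}b_1+z_{i2}b_2+U_i$, in which $(z_{i1},z_{i2})$ takes each of the four values $(\pm1,\pm1)$ equally often, and $G$ need not be symmetric.

In both models each row by itself is covered by theorem 2.1.

For $p\ge2$ we change only the first two columns of the least squares estimate, so the notation is given for $p=2$. Let $W$ consist of the two columns of $Z$ belonging to $b_1,b_2$, scaled to unit length. Then $Y=W^\top X$ is the least squares estimate of a known multiple $\theta$ of the matrix with rows $b_1,b_2$. Let $S$ be the $2\times2$ matrix of residual sums of squares and products, and let $S^\#=(\operatorname{tr}S)I-S$ be its adjugate. For $\det S>0$ put

$$(4.1)\quad k_S=\frac{\operatorname{tr}S}{\sqrt{\det S}},\qquad A_r=I+\frac{r^2S^\#}{\operatorname{tr}S},\qquad Q_r(Y)=\operatorname{tr}S+\operatorname{tr}(YA_rY^\top),$$

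$$(4.2)\quad F=\sqrt{\det S}\int_1^{k_S}\frac{YA_r}{Q_r(Y)}\,\frac{dr}{r^2}.$$

Put $F=0$ if $\det S=0$. The integral interpolates between nearly Euclidean shrinkage and shrinkage in the direction $YS^{-1}$, both familiar from normal theory.

**Theorem 4.2** *There are absolute constants $n_0$ and $c_0>0$ such that in models (I) and (II) the following holds.*

*(i) If $p\ge2$ and $n\ge n_0$, the risk of $Y-c_0n^{-1}F$ is at most that of $Y$ for every $B$ and every $G$ of the model. It is strictly smaller whenever the first two error coordinates have a nonsingular covariance matrix.*

*(ii) If $p=1$, then $Y$ is admissible for every class of densities containing $N(0,1)$.*

For $p\ge2$ we do not decide whether the pair $(\bar x_1,\bar x_2)$ is admissible without the symmetry assumption. We also leave open whether (R) can be removed from theorem 2.1.

## References

- Berger, J., Bock, M.E., Brown, L.D., Casella, G. and Gleser, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **5**, 763-771.
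- Bidigare, P., Hanlon, P. and Rockmore, D. (1999). A combinatorial description of the spectrum for the Tsetlin library and its generalization to hyperplane arrangements. *Duke Math. J.* **99**, 135-174.
- Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22-42.
- Brown, K.S. (2000). Semigroups, rings, and Markov chains. *J. Theoret. Probab.* **13**, 871-938.
- Brown, L.D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37**, 1087-1136.
- Bunke, O. (2002). Bayes estimates in multivariate semiparametric linear models. Discussion paper, SFB 373, Humboldt University, Berlin.
- Bunke, O. and Johannes, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics* **39**, 483-502.
- Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. *J. Multivariate Anal.* **29**, 39-52.
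- Cohen, M.P. and Kuo, L. (1985). The admissibility of the empirical distribution function. *Ann. Statist.* **13**, 262-271.
- Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14**, 1-26.
- Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50**, 2737-2766.
- Gleser, L.J. (1986). Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **14**, 1625-1633.
- Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. *Ann. Statist.* **10**, 1017-1020.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.
- James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* **1**, 361-379.
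- Lorentz, G.G. (1953). *Bernstein Polynomials*. University of Toronto Press.
- Meeden, G., Ghosh, M. and Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. *Ann. Statist.* **13**, 811-817.
- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* **1**, 197-206.
- Whitney, H. (1943). Differentiable even functions. *Duke Math. J.* **10**, 159-160.

## 5 Appendix

### 1. Two lemmas:

We use the following standard bounds. The first two come from Poisson summation. For $\tau\ge1$, real $u$ and $r\ge0$, with sums over $s\in\mathbb Z$,

$$(A.1)\quad \tfrac12\le\sum_s\varphi_\tau(s-u)\le2,\qquad \Big|\sum_s(s-u)\varphi_\tau(s-u)\Big|\le C\tau^2e^{-2\pi^2\tau^2},\qquad \sum_s|s-u|^r\varphi_\tau(s-u)\le C_r\tau^r .$$

**Lemma 1:** *Let $H=\varphi_\tau*\lambda$, where $\tau\ge1$ and $\lambda$ is a signed measure on $\mathbb R$ of total variation $V<\infty$. Then, with an absolute constant $C$,*

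$$(A.2)\quad |H(0)|\le C\sum_{s\in\mathbb Z}H'(s)_++CVe^{-\tau^2}.$$

Proof. Take a real even Schwartz function $\chi$ whose Fourier transform is $1$ on $[-2,2]$ and $0$ outside $[-3,3]$. The transform of $\varphi_\tau-\chi*\varphi_\tau$ is $(1-\hat\chi(u))e^{-\tau^2u^2/2}$, so each Schwartz seminorm of this function is $O(e^{-\tau^2})$. Replacing $H$ by $H_1=\chi*H$ therefore changes both $H(0)$ and the sum in (A.2) by $O(Ve^{-\tau^2})$.

The function $H_1'$ is a mixture of translates of a Schwartz function with integral zero and spectrum in $[-3,3]$. Poisson summation gives

$$\sum_sH_1'(s)=0,\qquad H_1'(u)=\sum_sH_1'(s)\chi_1(u-s),$$

where $\chi_1$ is a fixed Schwartz function whose transform is $1$ on $[-3,3]$ and $0$ outside $[-\pi,\pi]$. Hence

$$|H_1(0)|\le\int|H_1'|\le C\sum_s|H_1'(s)|=2C\sum_sH_1'(s)_+ .\qquad\square$$

**Lemma 2:** *Let $\omega\ge0$ be summable on $\mathbb Z^n$, with $\omega(0)>0$. Let $g:\mathbb R^n\to\mathbb R$ be bounded, not necessarily measurable. If*

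$$\sum_{x\in\mathbb Z^n}\omega(x)g(y+tx)\to0\quad(t\to\infty)\qquad\text{for every }y,$$

*then $g=0$.*

The algebra in the proof is that of the semigroup random walks of Bidigare, Hanlon and Rockmore (1999) and Brown (2000).

Proof. Normalize $\sum\omega(x)=1$. By the Markov–Kakutani theorem there is a translation invariant mean $\operatorname{Lim}$ on all bounded functions of $t\in\mathbb R$ that extends the limit at $+\infty$. On the Banach space of bounded functions on $\mathbb R^n$ define the contractions

$$(P_xf)(y)=\operatorname{Lim}_tf(y+tx),\qquad P=\sum_x\omega(x)P_x .$$

The assumption gives $Pg=0$. We show that $P$ is invertible.

The operator $P_x$ commutes with translations. Its values are invariant under translation by $\mathbb Rx$, and it fixes every function with this invariance. Thus the values of $P_{x_j}\cdots P_{x_1}$ are invariant under $V_j=\operatorname{span}(x_1,\dots,x_j)$. Put $V_0=\{0\}$ and $\omega(V)=\sum_{x\in V\cap\mathbb Z^n}\omega(x)$. For $s\ge0$ we get

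$$(A.3)\quad (s+P)P_{x_j}\cdots P_{x_1}=(s+\omega(V_j))P_{x_j}\cdots P_{x_1}+\sum_{x\notin V_j}\omega(x)P_xP_{x_j}\cdots P_{x_1}.$$

Define

$$R_s=\sum_{j=0}^n(-1)^j\sum_{x_1,\dots,x_j}\frac{\omega(x_1)\cdots\omega(x_j)}{\prod_{i=0}^j(s+\omega(V_i))}\,P_{x_j}\cdots P_{x_1},$$

where the inner sum runs over linearly independent sequences in $\mathbb Z^n$. Then $\|R_s\|\le C_*:=\sum_{j=0}^n\omega(0)^{-j-1}$ for all $s\ge0$. By (A.3) the product $(s+P)R_s$ telescopes to the identity.

For $s>1$ the operator $s+P$ is invertible. If it is invertible for some $s\ge0$, its inverse is $R_s$, and then $s'+P$ is invertible for $|s'-s|<1/C_*$. Finitely many such steps reach $s'=0$. $\square$

### 2. Proof of theorem 2.1:

Vectors in $\mathbb R^p$ are rows and vectors in $\mathbb R^n$ are columns. From now on $\eta$ is an $n\times p$ matrix of independent standard normal variables.

**(a) Reduction.** Write $w=w_0c$ with $w_0\neq0$ real and $0\ne c\in\mathbb Z^n$, and put $\gamma=(\tilde\vartheta-\hat\vartheta)/w_0$. We have $\hat\vartheta-\vartheta=w_0c^\top U$, and for each $\theta\in\mathbb R^p$ there is a $B$ with $ZB=c\theta$. So (2.3) implies

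$$(A.4)\quad E\{|\gamma(c\theta+U)|^2+2\gamma(c\theta+U)\cdot c^\top U\}\le0\qquad(\theta\in\mathbb R^p,\ G\in\mathcal G(\sigma_0)).$$

In particular $E|\gamma|^2\le4E|c^\top U|^2$, which justifies the integrations below.

We shall deduce from (A.4) that the first coordinate of $\gamma$ satisfies $E\gamma_1(\eta)=0$. The same argument applies to the other coordinates. It also applies to $\gamma(c\theta+\cdot)$, which again satisfies (A.4). Thus $E\gamma(c\theta+\eta)=0$ for all $\theta$. Taking the divergence at $\theta=0$ gives $E\,\gamma(\eta)\cdot c^\top\eta=0$. Then (A.4) gives $E|\gamma(\eta)|^2=0$, which is the theorem.

Let $e_1$ be the first unit vector of $\mathbb R^p$ and put

$$(A.5)\quad g(y)=E\gamma_1(ye_1+\eta)\qquad(y\in\mathbb R^n).$$

Let $\bar g$ be the average of $g$ over all permutations and sign changes of the coordinates of $y$. Since $\bar g(0)=g(0)$, it suffices to prove $\bar g=0$.

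**(b) A prior.** Below, $C$ and the sufficiently large number $M_0$ depend only on $c,n,p,\sigma_0$. Let

$$(A.6)\quad M\ge M_0,\qquad |y|\le M,\qquad D=D(M)=\lceil4|c|^2\log M\rceil,\qquad D/2\le\sigma^2\le2D .$$

Then $\sigma\ge\max(1,\sigma_0)$ and $\sigma^4\le M^{1/4}$. For a nonempty set $J\subset\{1,\dots,n\}$ put $\nu_J=\sum_{j\in J}\nu_{y_j/M}$. Let $K\in\mathbb R^n$ have i.i.d. coordinates with distribution $N_J^{-1}\varphi_\sigma\,d\nu_J$. By (A.1) the normalizing constant satisfies $1\le N_J\le4n$.

Let $0<\varepsilon\le1$ and $\rho\sim N(0,\varepsilon^2I_p)$, with $K,\rho,\eta$ independent. For $s\in\mathbb Z$ put

$$(A.7)\quad v=Me_1+\rho,\qquad \theta=sv,\qquad U=Kv+\eta,\qquad x=K+sc .$$

The observation is then $X=c\theta+U=xv+\eta$. For fixed $s$ and $\rho$ inequality (A.4) applies. We write $E_s$ for the expectation over $K,\rho,\eta$ at fixed $s$.

Put $h_\ell(u)=\exp(-u^2/2\ell^2)$. For $\ell\ge M^{1/2}$ the function $u\mapsto h_\ell(u)\varphi_\sigma(x-uc)$ is a multiple of a normal density with mean $\tau_\ell^2c^\top x/\sigma^2$ and variance

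$$(A.8)\quad \tau_\ell^2=(\ell^{-2}+|c|^2\sigma^{-2})^{-1}\in[\log M,\ \sigma^2].$$

Give $s$ the prior weights $h_L(s)$ with $L=M^2$, and write $\|f\|^2=\sum_sh_L(s)E_s|f|^2$. We claim that

$$(A.9)\quad \|\gamma\|^2\le C(\sigma^4+\varepsilon^{-1}).$$

We have $c^\top U=(c^\top K)v+c^\top\eta$, and $(s,x)$ is independent of $(\rho,\eta)$. Put

$$\mu=E(c^\top K\mid x),\qquad \zeta=E(c^\top\eta\mid s,x,X).$$

When (A.4) is integrated over the prior, $c^\top U$ may be replaced by $\mu v+\zeta$. Hence $\|\gamma\|\le2\|\mu v\|+2\|\zeta\|$.

Because $c\in\mathbb Z^n$, the product measure $\nu_J^n$ is invariant under translation by $c$. Given $x$, the weights of $s$ are therefore proportional to $h_L(s)\varphi_\sigma(x-sc)$. By (A.1) and (A.8),

$$\mu=c^\top x-|c|^2E(s\mid x)=\tau_L^2L^{-2}c^\top x+O(\sigma^2M^{-19}).$$

Since $\|c^\top x\|^2\le CL^3$ and $\sum_sh_L(s)\le CL$, we get $\|\mu\|^2\le C\sigma^4M^{-2}$. Thus $\|\mu v\|^2\le C\sigma^4$.

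Given $s$ and $x$, the columns of $x\rho+\eta$ are independent normal vectors with covariance matrix $I+\varepsilon^2xx^\top$. Hence

$$E(|\zeta|^2\mid s,x)=p\,c^\top(I+\varepsilon^2xx^\top)^{-1}c=p\min_{u\in\mathbb R}\{|c-ux|^2+u^2\varepsilon^{-2}\}.$$

The choice $u=0$ bounds the minimum by $|c|^2$. For $s\neq0$ the choice $u=1/s$ bounds it by $(|K|^2+\varepsilon^{-2})/s^2$. Consequently

$$\|\zeta\|^2\le C\sum_s\min\{1,(\sigma^2+\varepsilon^{-2})/s^2\}\le C(\sigma+\varepsilon^{-1}),$$

and (A.9) follows.

**(c) Growth of $g$.** Given $K$, the law of $\eta$ has a density $q$ with respect to the law of $K\rho+\eta$. Comparison of the two normal densities gives

$$(A.10)\quad 0\le q\le(1+\varepsilon^2|K|^2)^{p/2}.$$

For a given $y$ take $M=\max(|y|,M_0)$, $\sigma^2=D$, $J=\{1,\dots,n\}$ and $\varepsilon=1$. The event $K=y/M$ has probability at least $C^{-1}\sigma^{-n}$, and on it $q\le2^{p/2}$. Keeping only this event and $s=0$ in (A.9) yields $E|\gamma(ye_1+\eta)|^2\le C\sigma^{n+4}$. Therefore

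$$(A.11)\quad |g(y)|\le C\{\log(2+|y|)\}^{(n+4)/4}.$$

**(d) Lattice averages of $\bar g$ are small.** Return to the general setting (A.6), with any $J$. Take $\varepsilon=M^{-1/4}$ and $\ell=M^{1/2}$, so that $\|\gamma\|\le CM^{1/8}$. For $x$ in the support of $\nu_J^n$ let $f(x)$ be the expectation of $\gamma_1(xv+\eta)$ over $\rho$ and $\eta$. For real $u$ put

$$m(u)=N_J^{-n}\int f(x)\varphi_\sigma(x-uc)\,d\nu_J^n(x),\qquad H=h_\ell m .$$

By (A.8), $H$ is the convolution of $\varphi_{\tau_\ell}$ with a signed measure. By (A.1) and $h_\ell\le h_L$, the total variation of this measure satisfies

$$V\le2\sum_sh_\ell(s)E_s|\gamma|\le C\ell^{1/2}\|\gamma\|\le CM^{3/8}.$$

In particular the series defining $m$ converges and may be differentiated termwise. At integers $s$,

$$m(s)=E_s\gamma_1,\qquad \sigma^2m'(s)=E_s(\gamma_1c^\top K).$$

Completing the square in (A.4) gives

$$2M\sigma^2m'(s)\le E|(c^\top K)\rho+c^\top\eta|^2\le C\sigma^2 .$$

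Thus $m'(s)\le C/M$ at all integers. By the Cauchy–Schwarz inequality,

$$\sum_sH'(s)_+\le\frac{C\ell}M+\Big(\sum_s\frac{h_\ell'(s)^2}{h_\ell(s)}\Big)^{1/2}\|\gamma\|\le\frac{C\ell}M+C\ell^{-1/2}M^{1/8}\le CM^{-1/8}.$$

Since $e^{-\tau_\ell^2}\le1/M$, lemma 1 yields $|m(0)|\le CM^{-1/8}$.

Next we remove $\rho$. We have $Eg(MK)-m(0)=E_0\{\gamma_1(q-1)\}$. From $E_0(q\mid K)=1$ and (A.10),

$$E_0(q-1)^2\le E(1+\varepsilon^2|K|^2)^{p/2}-1\le C\varepsilon^2\sigma^2 .$$

Hence $|Eg(MK)-m(0)|\le CM^{1/8}\varepsilon\sigma=C\sigma M^{-1/8}$. Altogether, for each $J$,

$$\Big|\int g(Mx)\varphi_\sigma(x)\,d\nu_J^n(x)\Big|\le CM^{-1/9}.$$

By inclusion and exclusion, $\sum_J(-1)^{n-|J|}\nu_J^n$ is the sum of the products $\nu_{y_{\pi(1)}/M}\times\dots\times\nu_{y_{\pi(n)}/M}$ over all permutations $\pi$. This is the sum of the counting measures of the images of $y/M+\mathbb Z^n$ under all signed permutations. Since $\varphi_\sigma$ is invariant under these maps, we obtain, under (A.6),

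$$(A.12)\quad \Big|\sum_{x\in\mathbb Z^n}\bar g(y+Mx)\,\varphi_\sigma(x+y/M)\Big|\le CM^{-1/9}.$$

**(e) Passage to a fixed weight.** The weights in (A.12) flatten as $M$ grows. We combine them into weights that converge. Fix $0<\kappa<1/2$ with

$$4|c|^2\kappa\log(2e/\kappa)\le1/18 .$$

Write $z=e^{-|u|^2/2}$ for $u\in\mathbb R^n$, so that $\varphi_\sigma$ has Fourier transform $z^{\sigma^2}$.

Let $\omega$ be the square of a real radial Schwartz function that is nonzero at the origin and has its spectrum in a small ball. We take the ball so small that $\hat\omega$ vanishes where $z\le1-\kappa$. A smooth even function is a smooth function of the square of its argument (Whitney (1943)). Hence $\hat\omega(u)=z\psi(z)$, where $\psi\in C^\infty[0,1]$ vanishes on $[0,1-\kappa]$. Define $\omega_D$ by

$$(A.13)\quad \hat\omega_D(u)=z\sum_{j=0}^D\psi(j/D)\binom Djz^j(1-z)^{D-j}.$$

The Bernstein polynomials of a smooth function converge to it uniformly on $[0,1]$, together with each derivative (Lorentz (1953)). Because of the extra factor $z$, it follows that $\omega_D\to\omega$ in the Schwartz space as $D\to\infty$.

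Expanding (A.13) in powers of $z$ writes $\omega_D$ as a linear combination of densities $\varphi_\sigma$ with $D/2\le\sigma^2\le2D$. The absolute values of the coefficients have sum at most

$$C\sum_{i\le\kappa D}\binom Di2^i\le C(2e/\kappa)^{\kappa D}\le CM^{1/18}.$$

So (A.12) implies, for $M\ge M_0$ and $|y|\le M$,

$$(A.14)\quad \Big|\sum_{x\in\mathbb Z^n}\bar g(y+Mx)\,\omega_{D(M)}(x+y/M)\Big|\le CM^{-1/18}.$$

**(f) Conclusion.** Suppose $\bar g\ne0$ and put $\Gamma(r)=\sup_{|y|\le r}|\bar g(y)|$. By (A.11), for each integer $j\geq1$ the function $r^{-1/j}\Gamma(r)$ is bounded on $[j,\infty)$. For large $j$ choose $r_j\ge j$ at which it is at least half its supremum. Then choose $y^{(j)}$ with $|y^{(j)}|\le r_j$ and $|\bar g(y^{(j)})|\ge\Gamma(r_j)/2$. The numbers $\Gamma(r_j)$ are bounded away from zero, and the functions

$$g_j(y)=\bar g(y^{(j)}+r_jy)/\Gamma(r_j)$$

satisfy $|g_j(0)|\ge1/2$ and $|g_j(y)|\le2(1+|y|)^{1/j}$.

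Along a free ultrafilter, $y^{(j)}/r_j$ has a limit $y_*$ and $g_j$ has a pointwise limit $g_*$. We have $|g_*|\le2$ and $|g_*(0)|\ge1/2$.

Fix $y$ and $t\ge1+|y|$, and apply (A.14) at the point $y^{(j)}+r_jy$ with $M=tr_j$. After division by $\Gamma(r_j)$ the tails of the series are uniformly small, because the $\omega_D$ converge in the Schwartz space. In the limit,

$$\sum_{x\in\mathbb Z^n}g_*(y+tx)\,\omega\big(x+(y+y_*)/t\big)=0 .$$

As $g_*$ is bounded, this implies $\sum_xg_*(y+tx)\omega(x)\to0$ for $t\to\infty$. Lemma 2 gives $g_*=0$, a contradiction. Hence $\bar g=0$, and the theorem follows from (a). $\square$

### 3. Proof of theorem 4.2:

For (ii), take standard normal errors and, in model (II), $b_0=0$. Then $Y\sim N(\theta,I_2)$ is sufficient, and it is admissible in this submodel (Stein (1956)). By strict convexity of the loss, any estimate with no larger risk equals $Y$ almost everywhere. It therefore has the same risk under every error density.

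In the proof of (i) all constants are absolute.

**(a) Conditioning.** Put $\xi=W^\top U$, so that $Y=\theta+\xi$. Let $T=U^\top U$ in model (I), and let $T$ be the same matrix formed from the centred rows of $U$ in model (II). Then $S=T-\xi^\top\xi$.

We condition on the orbit of $U$ under signed permutations of the rows in (I), and under permutations of the rows in (II). This fixes $T$. If $\det T=0$, then $F=0$. If the error covariance matrix is nonsingular, then $\det T>0$ with positive probability. It therefore suffices to show that the conditional risk difference is negative whenever $\det T>0$. By homogeneity we may assume $\operatorname{tr}T=1$. Then $|\xi|\le1$ and $\Delta:=\sqrt{\det T}\le1/2$.

Identify a real matrix having rows $Y_1,Y_2$ with the complex row $Y_1+iY_2\in\mathbb C^2$. For real symmetric $A$ write

$$\langle\xi,Y\rangle_A=\xi AY^*,\qquad |Y|_A^2=YAY^*=\operatorname{tr}(YAY^\top).$$

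The conditional law has two properties.

First, $\xi$ and $i\xi$ have the same law and give the same $S$. To see this, exchange the two samples and change the signs in one of them in (I), or permute the four cells cyclically in (II).

Second, the real rows $\xi_1,\xi_2$ are uncorrelated, and for real $u$

$$(A.15)\quad E(\xi_ju)^2\ge u^\top Tu/n,\qquad E(\xi_ju)^4\le C(u^\top Tu)^2/n^2 .$$

In (I) these are moment formulas for random signs. In (II), $\xi_ju$ is $2n^{-1/2}$ times the sum of a sample of size $n/2$ drawn without replacement from a centred population. Its variance is $u^\top Tu/(n-1)$, and its fourth moment is at most that for sampling with replacement (Hoeffding (1963), theorem 4).

Put

$$R^2=1+|\theta|^2,\qquad \Psi=\Delta R^{-4}+\Delta^2R^{-2}.$$

We show that, for large $n$,

$$(A.16)\quad |F|^2\le C\Psi,\qquad E\,\xi\cdot F\ge\Psi/(Cn).$$

The conditional risk difference $c_0^2n^{-2}E|F|^2-2c_0n^{-1}E\,\xi\cdot F$ is then negative for small $c_0$.

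**(b) Size of $F$.** Let $d^2=\operatorname{tr}S+|Y|^2$ and $y^2=|Y|^2_{S^\#}/\operatorname{tr}S$, with $y\geq0$. Since $S^\#\le(\operatorname{tr}S)I$,

$$|F|\le\sqrt{\det S}\int_1^\infty\Big(\frac{|Y|}{d^2r^2}+\frac y{d^2+r^2y^2}\Big)dr\le\frac{C\sqrt{\det S}}d .$$

If $|\theta|\ge2$, we use $|Y|\ge|\theta|/2$ and $\det S\le\Delta^2$. If $|\theta|<2$, we use $\det S/\operatorname{tr}S\le\lambda_{\min}(S)\le\lambda_{\min}(T)\le2\Delta^2$. In both cases

$$(A.17)\quad |F|^2\le C\Delta^2R^{-2}.$$

**(c) Averaging over four rotations.** The first property in (a) gives $E\,\xi\cdot F=E\Lambda$, where $\Lambda=0$ if $\det S=0$ and otherwise

$$\Lambda=\sqrt{\det S}\int_1^{k_S}l_r\,\frac{dr}{r^2},\qquad l_r=\frac14\sum_{z^4=1}\frac{\operatorname{Re}\langle z\xi,\theta+z\xi\rangle_{A_r}}{Q_r(\theta+z\xi)} .$$

Put $\alpha=|\xi|^2_{A_r}/Q_r(\theta)$ and $\beta=\langle\xi,\theta\rangle_{A_r}/Q_r(\theta)$, so that $|\beta|^2\le\alpha$. The summand equals $(\alpha+\operatorname{Re}z\beta)/(1+\alpha+2\operatorname{Re}z\beta)$. On averaging over $z$, odd powers of $\operatorname{Re}z\beta$ cancel and its square becomes $|\beta|^2/2$. Therefore, for $\alpha\le1/4$,

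$$(A.18)\quad l_r=\alpha-|\beta|^2+O(\alpha^2),\qquad \alpha-|\beta|^2=\frac{\operatorname{tr}S\,|\xi|^2_{A_r}+\det A_r\,|\xi\wedge\theta|^2}{Q_r(\theta)^2}.$$

Here $\xi\wedge\theta$ is the determinant of the two complex rows. The second identity is the formula for their Gram determinant.

**(d) A bound that always holds.** We claim that $\Lambda\ge-C\Psi$. For $|\theta|<2$ this follows from (A.17) and $|\xi|\le1$.

For $|\theta|\ge2$ put $\alpha_1=|\xi|^2_{A_r}/|\theta|^2\ge\alpha$. If $\alpha_1\le1/4$, then (A.18) gives $l_r\ge-C\alpha_1^2$. Otherwise we use $|\theta+z\xi|_{A_r}\ge|\theta|/2$ to get $|l_r|\le2\sqrt{\alpha_1}\le4\alpha_1$. So $l_r\ge-C\min(\alpha_1,\alpha_1^2)$.

The adjugate is linear and preserves positive semidefiniteness for $2\times2$ matrices. Hence $|\xi|^2_{S^\#}\le\operatorname{tr}(TT^\#)=2\Delta^2$, and

$$\alpha_1\le|\theta|^{-2}(1+2r^2\Delta^2/\operatorname{tr}S).$$

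For $u,u'\ge0$ we have $\min\{u+u',(u+u')^2\}\le4u^2+2u'$. Thus

$$l_r\ge-C\Big(R^{-4}+\frac{r^2\Delta^2}{R^2\operatorname{tr}S}\Big).$$

Integration proves the claim, since $k_S\sqrt{\det S}=\operatorname{tr}S$ and $\sqrt{\det S}\le\Delta$.

**(e) The gain.** Let $\mathcal A$ be the event $\xi^\top\xi\le\kappa T$, where $\kappa\le1/4$ is a small absolute constant. Applying (A.15) to the columns of $T^{-1/2}$ gives

$$P(\mathcal A^c)\le P\{\operatorname{tr}(\xi T^{-1}\xi^\top)>\kappa\}\le Cn^{-2}.$$

On $\mathcal A$ we have $(1-\kappa)T\le S\le T$, and hence $k_S\ge3/(4\Delta)$. For $r\le k_S$,

$$|\xi|_{A_r}^2\le\kappa+2\kappa\Delta^2\operatorname{tr}S/\det S\le5\kappa .$$

For small $\kappa$, therefore, $\alpha\le1/4$, and the remainder in (A.18) is at most half the main term. Put $b=|\theta|^2_{T^\#}$. Since $\det A_r\ge r^2$, we obtain on $\mathcal A$

$$l_r\ge C^{-1}\frac{|\xi|^2+r^2|\xi\wedge\theta|^2}{(R^2+r^2b)^2}.$$

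By (A.15) and the uncorrelatedness of the rows, $E|\xi|^2\ge2/n$ and $E|\xi\wedge\theta|^2\ge2b/n$. Also $|\xi|^2\le1$ and $|\xi\wedge\theta|^2\le2b$ always, because $\xi^\top\xi\le T$. For large $n$, restriction to $\mathcal A$ thus leaves expectations of at least $1/n$ and $b/n$. Consequently

$$(A.19)\quad E(\Lambda;\mathcal A)\ge\frac\Delta{Cn}\int_1^{3/(4\Delta)}\frac{1+r^2b}{(R^2+r^2b)^2}\,\frac{dr}{r^2}.$$

The eigenvalues of $T^\#$ lie in $[\Delta^2,1]$, so $\Delta^2|\theta|^2\le b\le|\theta|^2$. The interval $[1,3/2]$ contributes at least $C^{-1}R^{-4}$ to the integral.

For $\theta\ne0$ put $r_1=\max\{1,|\theta|/(2\sqrt b)\}$. The interval $[r_1,3r_1/2]$ lies in the range of integration, and on it $|\theta|^2/4\le r^2b\le9|\theta|^2/4$. It contributes at least $C^{-1}R^{-2}/r_1\ge C^{-1}\Delta R^{-2}$. For $\theta=0$ the first bound already implies this one.

Hence $E(\Lambda;\mathcal A)\ge\Psi/(Cn)$. By (d) the complement of $\mathcal A$ contributes at least $-C\Psi/n^2$. Together with (A.17) this proves (A.16) for $n\ge n_0$, and with it the theorem. $\square$
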